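\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[top=7pc,bottom=7pc,left=8.4pc,right=8.4pc]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Prob}{\mathrm{P}}

\title{The power of a sequential Kolmogorov--Smirnov test:
a proof from one binomial count}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of Madrid Padilla,
Athey, Reinhart and Scott, a lower bound on the Kolmogorov--Smirnov statistic of
a window of independent observations taken after a change in distribution. The
original proof rests on the Glivenko--Cantelli theorem and on Massart's sharp
form of the Dvoretzky--Kiefer--Wolfowitz inequality. We use neither. Following a
classical idea of Massey, we count the observations in one fixed set, and we
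bound the tail of that count by computing one derivative. This gives both
assertions of the theorem under the original assumptions, and lowers the error
probability from $2\exp(-2c_L^2)$ to $\exp(-2c_L^2)$.

\bigskip

\noindent Key words: change in distribution, Kolmogorov--Smirnov test, power,
binomial tail
\end{abstract}

\section{Introduction}

\subsection{Guaranteeing that an anomaly is found}

A radioactive source near a gamma-ray detector alters the distribution of the
photon energies that the detector records. To spot such a change as it happens,
\citet{padilla} proposed computing Kolmogorov--Smirnov (KS) statistics over
recent windows of data and raising an alarm when one of them is large. Their
main theorem explains why this works. On a window that begins after the change,
the statistic is unlikely to fall far below $d\sqrt{n}$, where $n$ is the number
of photons and $d$ is the KS distance between the two binned distributions. If
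$d>0$, the statistic also diverges almost surely as the window grows.

The original proof shows that the empirical distribution function is accurate
at every energy simultaneously, and it takes the sharp constants for this from
\citet{massart}. But the theorem only asks for a \emph{lower} bound on a
maximum, and for that a single term is enough. The proof built on this
observation has three features.
\begin{enumerate}
\item It is elementary and complete. Apart from the Borel--Cantelli lemmas, it
uses only the binomial theorem and the inequality $x(1-x)\le 1/4$. No
concentration inequality, martingale or uniform limit theorem is invoked.
\item One estimate yields both the finite-sample bound and the almost-sure
limit.
\item It loses nothing. The assumptions are unchanged, and the error probability
is halved.
\end{enumerate}

\subsection{Outline}

Section 2 fixes the model and credits the ideas that we borrow. Section 3 states
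the theorem and a consequence for the time to detection. Section 4 describes the
scope of the argument. The proofs are in the appendix.

\section{Background on the detection problem}

\subsection{The sampling model}
\label{sec:model}

We work in the model of \citet{padilla}. At each time $k=1,2,\ldots$ the
detector records $N_k$ photons, with energies $y_{k,1},\ldots,y_{k,N_k}$ in
$[0,1]$. The counts $N_k$ are independent $\mathrm{Poisson}(\mu)$ variables,
with $\mu>0$. Given the counts, the energies are independent, with density $f_0$
when $k\le v$ and density $f_c$ when $k>v$. The changepoint $v$ is fixed, and the
two densities are arbitrary. We write $F_0$ and $F_c$ for their distribution
functions.

The energy range is cut into consecutive intervals $B_1,\ldots,B_D$, called
bins, with right endpoints $\xi_1<\cdots<\xi_D$. The size of the change is
measured by
\[
d=d(F_c,F_0)=\max_{1\le j\le D}\,|F_c(\xi_j)-F_0(\xi_j)|.
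\]

\subsection{Relation to previous work}

\paragraph{Uniform bounds.}
\citet{padilla} use the triangle inequality to reduce their theorem to a bound on
the largest gap between $F_c$ and its empirical counterpart. They then apply the
Glivenko--Cantelli theorem and the inequality of \citet{dkw}, with the sharp
constant found by \citet{massart}. The difficulty lies in this last result. The
simplest proof of it that we know is due to \citet{reeve}, and combines a reverse
martingale, Doob's maximal inequality and a saddle-point lemma. Reeve's one-sided
inequality could also be used to remove the factor of $2$. Our argument bypasses
this whole step.

\paragraph{Bounds at one point.}
The idea of bounding the power of a KS test by looking only at the point of
largest discrepancy is due to \citet{massey50,massey51}, who treated a fixed
sample size and used a normal approximation to the resulting binomial count. This
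is the closest earlier work. See also \citet{birnbaum} for sharp power bounds for
the one-sided test.

The binomial inequality \eqref{eq:tail} that we use in place of the normal
approximation is due to \citet{okamoto}, and is a special case of a theorem of
\citet{hoeffding}. We prove it in full by comparing two binomial likelihoods.
That method is known \citep[see][]{chen,mulzer}, and the derivative we compute is
the familiar one behind Pinsker's inequality for two-point distributions. We
claim none of these ingredients as new. Our contribution is to show that they
suffice for the whole of the sequential theorem, constants included.

\section{Power of the windowed KS test}

\subsection{The test}

For $s\le t$, let $M_{s:t}=\sum_{k=s}^tN_k$ be the number of photons recorded at
times $s,\ldots,t$, and let $\hat F^{s:t}(j)$ be the fraction of them that lie in
$B_1\cup\cdots\cup B_j$. The statistic for this window is
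\[
\Delta_{s:t}=\sqrt{M_{s:t}}\,\max_{1\le j\le D}\,
\bigl|\hat F^{s:t}(j)-F_0(\xi_j)\bigr|,
\]
which we take to be $0$ if $M_{s:t}=0$. Given a window size $L\in\mathbb{N}$ and
a threshold $c_L>0$, the alarm is raised at time
\[
\tau_L=\min\Bigl\{t:\ \max_{\max\{t-L,1\}\le s\le t}\Delta_{s:t}\ge c_L\Bigr\}.
\]

\subsection{Properties of the test}

The following is Theorem 1 of \citet{padilla}, except that their version has
$2\exp(-2c_L^2)$ where ours has $\exp(-2c_L^2)$.

\begin{theorem}
\label{thm:main}
In the model of Section \ref{sec:model}, fix $s>v$. If $d>0$, then
\[
\lim_{t\to\infty}\Delta_{s:t}=\infty\quad\text{a.s.}
\]
Moreover, whatever the value of $d$, for all $t\ge s$ and $c_L>0$,
\begin{equation}
\label{eq:main}
\Prob\Bigl(\Delta_{s:t}>-c_L+d\sqrt{M_{s:t}}\Bigr)\ \ge\ 1-\exp(-2c_L^2).
\end{equation}
\end{theorem}

The reason is that some fixed set of energies has probability larger by exactly
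$d$ after the change than before it. The statistic stays small only if too few
photons land in this set, and that is a question about coin tossing. The set is
unknown to the observer, but this does no harm, since the statistic maximizes
over all the candidates.

The theorem converts directly into a guarantee on the time to detection.

\begin{corollary}
\label{cor:delay}
In the same model, if $d>0$ and $v<t\le v+L+1$, then
\[
\Prob(\tau_L\le t\mid\tau_L>v)\ \ge\
1-\exp(-2c_L^2)-\Prob\Bigl(\sqrt{M_{v+1:t}}<2c_L/d\Bigr).
\]
\end{corollary}

This is the power bound in Corollary 2 of \citet{padilla}, again without the
factor of $2$. (Their statement has $\tau_L<t$, but their proof, like ours,
concerns $\tau_L\le t$.) For example, take their threshold $c_L=2.4$ and a change
of size $d=0.05$. The exponential term is then below $10^{-5}$, and the last term
is the probability that fewer than $9216$ photons arrive at times
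$v+1,\ldots,t$.

Theorem \ref{thm:main} also holds for unbinned data, with the maxima over bins in
$\Delta_{s:t}$ and in $d$ replaced by suprema over all energies. Indeed, the
continuous function $|F_c-F_0|$ attains its maximum at some $y^*\in[0,1]$, and
the proof applies with $[0,y^*]$ in place of $B_1\cup\cdots\cup B_j$.

\section{Discussion}

We have shown that the power theorem for the windowed KS test reduces to one tail
bound for one binomial count. Because the proof conditions on the counts, their
Poisson distribution plays almost no role. Inequality \eqref{eq:main} needs only
that, given the counts, the post-change energies are independent draws from
$f_c$. The limit needs in addition that infinitely many photons arrive. In
particular, the count rate may itself change at time $v$.

The argument does not give an \emph{upper} bound on $\Delta_{s:t}$, since such a
bound must control all the bins at once. The false-alarm bound of
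\citet{padilla} is of this kind. It is not part of their theorem, and they derive
it separately from Massart's inequality. We do not reprove it here.

\appendix

\section{Proofs of the results}

\subsection*{Proof of Theorem \ref{thm:main}}

\begin{proof}
Almost surely $N_k\ge1$ for infinitely many $k$, so $M_{s:t}\to\infty$. We
condition on the whole sequence of counts. It is enough to prove both claims
conditionally.

First, choose $j$ attaining the maximum in the definition of $d$. Let $I$ be
$B_1\cup\cdots\cup B_j$ or its complement, whichever satisfies
$\int_If_c-\int_If_0=d$, and put $p=\int_If_c$. List the photons from time $s$
onward in order, and let $S_n$ count how many of the first $n$ lie in $I$. Since
$s>v$, we have $S_n\sim\mathrm{Binomial}(n,p)$. Passing to the complement only
changes the sign of $\hat F^{s:t}(j)-F_0(\xi_j)$, so keeping the $j$th term of
the maximum gives
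\begin{equation}
\label{eq:one}
\Delta_{s:t}\ \ge\ \sqrt n\,\Bigl(\frac{S_n}{n}-p+d\Bigr)
\qquad\text{whenever } M_{s:t}=n\ge1.
\end{equation}

Next, we show that for all $n\ge1$ and $\epsilon>0$,
\begin{equation}
\label{eq:tail}
\Prob\Bigl(\frac{S_n}{n}\le p-\epsilon\Bigr)\ \le\ e^{-2n\epsilon^2}.
\end{equation}
Put $q=p-\epsilon$. We may assume $q\ge0$, as otherwise the event is empty. For
an integer $0\le m\le nq$, the function
$g(x)=x^m(1-x)^{n-m}e^{2n(x-q)^2}$ is continuous on $[q,p]$, and for $q<x<p$,
\[
(\log g)'(x)=4n(x-q)-\frac{nx-m}{x(1-x)}\ \le\ 0,
\]
because $nx-m\ge n(x-q)>0$ and $x(1-x)\le1/4$. Hence $g(p)\le g(q)$, and so
\[
\sum_{m\le nq}\binom nm p^m(1-p)^{n-m}
\ \le\ e^{-2n\epsilon^2}\sum_{m\le nq}\binom nm q^m(1-q)^{n-m}
\ \le\ e^{-2n\epsilon^2},
\]
which is \eqref{eq:tail}.

The two claims now come from two choices of $\epsilon$. If $M_{s:t}=n\ge1$, take
$\epsilon=c_L/\sqrt n$. By \eqref{eq:one} and \eqref{eq:tail},
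$\Delta_{s:t}>d\sqrt n-c_L$ with probability at least $1-e^{-2c_L^2}$. If
$M_{s:t}=0$, the event in \eqref{eq:main} reads $0>-c_L$ and is certain. This
proves \eqref{eq:main}.

Finally, if $d>0$, take $\epsilon=d/2$. The bounds in \eqref{eq:tail} are
summable in $n$, so by the Borel--Cantelli lemma, almost surely $S_n/n>p-d/2$ for
all large $n$. Then \eqref{eq:one} gives
$\Delta_{s:t}>(d/2)\sqrt{M_{s:t}}$ for all large $t$, and the right side tends to
infinity.
\end{proof}

\subsection*{Proof of Corollary \ref{cor:delay}}

\begin{proof}
Since $t-L\le v+1\le t$, the window starting at $v+1$ is examined at time $t$.
Thus $\Delta_{v+1:t}\ge c_L$ implies $\tau_L\le t$. The event $\{\tau_L>v\}$
depends only on the data up to time $v$, and so is independent of
$\Delta_{v+1:t}$. Therefore
\[
\Prob(\tau_L\le t\mid\tau_L>v)\ \ge\ \Prob(\Delta_{v+1:t}\ge c_L).
\]
The event on the right occurs whenever both
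$\Delta_{v+1:t}>d\sqrt{M_{v+1:t}}-c_L$ and $d\sqrt{M_{v+1:t}}\ge2c_L$. A union
bound and \eqref{eq:main} complete the proof.
\end{proof}

\end{document}
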